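# SOLUTION OF 0–1 PROGRAMS BY ITERATIVE IMPROVEMENT OF A SINGLE CUT

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Tui [16] introduced a cut that removes a locally maximal vertex when a convex function is maximized over a polytope. For quadratic objectives, Konno [8] and Balas and Burdet [1] obtained a deeper cut by linear programming. Konno also observed that this cut can be fed back into its own computation: a smaller remaining region gives a deeper cut at the same vertex, which leaves a still smaller region. His algorithm repeats this until progress becomes small and then moves to another vertex. The cut is still in use ([12], [18]), but I have found no analysis of where the repetition leads.

In this paper, we will ask what the procedure can prove if it never leaves its first vertex. We will study the convex quadratic programs obtained from 0–1 programs by Raghavachari's penalty [13], allowing a separate penalty weight for each variable and for its complement. For the formulation given in Section 2, the answers are as follows.

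* For feasibility problems, the procedure sweeps through parallel slices of the polytope, whose direction is set by the weights. It stalls at the first slice that probing cannot refute (Theorem 3.1, Corollary 3.2).
* With equal weights it is therefore exactly as strong as probing. If the weight differences between variables and their complements are all nonzero, it refutes every infeasible problem if and only if their sorted absolute values are weakly superincreasing (Theorem 3.3). An arbitrarily small perturbation of equal weights achieves this.
* Deciding whether it stalls is NP-complete for this class. The problem remains NP-hard when every cut is known to be valid (Corollary 3.4).
* With explicit weights, one repeatedly improved cut solves any bounded rational mixed 0–1 program whose objective involves only the $n$ binary variables. Incumbents are found by rounding the solutions of the cut's own linear programs. The number of rounds is $n^{O(n)}$ times a polynomial in the input size (Theorem 4.3). After a reformulation, the same method decides whether a quadratic function reaches a given value on a polytope (Corollary 4.4).

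Qu, Zeng and Lou [12] proved that the bound behind one Konno cut is dominated by the doubly nonnegative relaxation. We will close with programs in $2n$ variables for which two rounds prove a bound that Lasserre's relaxation of order $n$, applied to the uncut program, does not.

Earlier finite methods based on Tui's cut treat special classes [7] or change the cone from which the cut is derived [11]. Finite cutting plane methods for integer programs, such as [2] and [4], select their cuts by an explicit lexicographic rule. Cook [5] showed that cutting plane proofs need only polynomial space. Galesi, Pudlák and Thapen [6] showed that five stored inequalities suffice in the 0–1 case, by counting through the cube with one weighted sum, and we borrow that idea of counting. What is new here is that Konno's rule does the counting by itself, with a fixed cone, a fixed objective and one stored cut. A hardness result of similar spirit, for integer bound propagation, is in [3].

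The results concern the strength of the rule. The algorithm is slower than enumeration in its worst-case bound, and no claim is made about termination on a quadratic program that has not been reformulated.

## 2. Iterative Improvement and Penalized 0–1 Program

Consider the program

$$\max\ g(z)=2d^\top z+z^\top Dz\qquad\text{s.t.}\quad z\in Y, \tag{2.1}$$

where $Y\subset\mathbb R^\ell_+$ is a polytope containing the origin, $d\le0$, and $D$ is symmetric positive semi-definite. Let $\gamma>0$ be a reference value. In [8] it is $\phi_{\max}+\varepsilon$, the best known value plus a tolerance. Let

$$\psi(y,z)=d^\top y+d^\top z+y^\top Dz,$$

so that $\psi(z,z)=g(z)$.

**Definition 2.1** [8]. The *iterative improvement procedure* starts from $Y^0=Y$. While $Y^k\neq\emptyset$, it performs the *round*

$$\theta_i^{k+1}=\sup\{\lambda\ge0\mid \psi(\lambda e_i,z)\le\gamma\ \ \forall z\in Y^k\},\qquad i=1,\dots,\ell,$$

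$$Y^{k+1}=\Big\{z\in Y\ \Big|\ \sum_i z_i/\theta_i^{k+1}\ge1\Big\}.$$

It *exhausts* $Y$ if some $Y^k$ is empty, and *stalls* otherwise.

This is the loop in Steps 8 and 9 of [8] without the test for small progress. The half-spaces are closed, as in the linear program (3.6) of [8], and $1/\infty=0$. Since $\gamma-d^\top z>0$ on $Y$,

$$\frac1{\theta_i^{k+1}}=\max\Big\{0,\ \max_{z\in Y^k}\frac{(d+Dz)_i}{\gamma-d^\top z}\Big\}. \tag{2.2}$$

The inner problem is linear-fractional, so it reduces to one linear program.

**Lemma 2.1** [8]. The vectors $\theta^k$ are nondecreasing and the sets $Y^k$ are nested. No point of $Y$ with $g(z)\ge\gamma$ is ever removed.

**Proof.** The first assertion follows by induction from $Y^1\subset Y^0$ and (2.2). If $z\in Y^k$ and $g(z)\ge\gamma$, then

$$\sum_i z_i/\theta_i^{k+1}\ge\frac{d^\top z+z^\top Dz}{\gamma-d^\top z}\ge1.\qquad\|$$

From now on we will assume that $Y\subset[0,1]^\ell$ and

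$$g(z)=c^\top z-\sum_i w_iz_i(1-z_i),\qquad 0<2c_i\le w_i. \tag{2.3}$$

Thus $2d=c-w$ and $D=\operatorname{diag}(w)$. Put

$$u=w+c,\qquad \kappa_i=2w_i/u_i>1,\qquad m_i^k=u_i\theta_i^k .$$

The $k$th cut then reads

$$\sum_i u_iz_i/m_i^k\ge1, \tag{2.4}$$

and (2.2) becomes

$$m_i^{k+1}=\min\Big\{\frac{u^\top z+2(\gamma-c^\top z)}{1-\kappa_i(1-z_i)}\ \Big|\ z\in Y^k,\ \kappa_i(1-z_i)<1\Big\}. \tag{2.5}$$

The value is $\infty$ if no point qualifies. Otherwise the minimum is attained, by (2.2), and a minimizer will be called a *witness* for $i$.

Next let $n\ge2$ and consider a polytope

$$P=\{x\in[0,1]^n\mid Ax+Bs\le b\ \text{ for some } 0\le s\le\mathbf 1\}.$$

The continuous variables $s$ may be absent. Let $\ell=2n$, $z=(x,\bar x)$ and $t_j=x_j+\bar x_j$, and impose

$$\begin{aligned}&2t_j-t_h\le1,\qquad j,h=1,\dots,n,\\ &Ax+Bs\le t_1b+(1-t_1)\mathbf 1,\qquad s\le\mathbf 1,\\ &x\ge0,\quad\bar x\ge0,\quad s\ge0.\end{aligned} \tag{2.6}$$

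Let $Y_P$ be the projection of (2.6) onto $z$. The variables $s$ do not occur in $g$, so (2.2) gives them coefficient zero in every cut. Running the procedure on (2.6) is therefore the same as running it on $Y_P$. We write $\hat x=(x,\mathbf 1-x)$.

**Lemma 2.2.**

(i) $Y_P\subset[0,1]^{2n}$, and every $z\in Y_P$ satisfies $0\le1-t_h\le2(1-z_i)$ for all $h,i$.

(ii) $\hat x\in Y_P$ if and only if $x\in P$. Every point of $Y_P$ with a coordinate equal to 1 is of this form.

(iii) The origin is a nondegenerate vertex of (2.6), and $g\le0$ at all adjacent vertices.

**Proof.** Taking $j=h$ in (2.6) gives $t_h\le1$. If $z_i$ is $x_j$ or $\bar x_j$, then $t_h\ge2t_j-1\ge2z_i-1$. This proves (i). When all $t_h=1$, the system (2.6) reduces to the definition of $P$, which gives (ii).

At the origin, every constraint other than nonnegativity has slack 1. On the axis of $z_i$ some $t_h$ vanishes, so $z_i\le1/2$ and $g=z_i(c_i-w_i(1-z_i))\le0$. On the axes of $s$ we have $g=0$. $\|$

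By (iii), the origin is an $\varepsilon$-locally maximum basic feasible solution in the sense of [8], for every $\varepsilon>0$.

## 3. Limit of the Cutting Planes at a Fixed Vertex

Throughout this section, suppose that

$$c^\top z\le\gamma\quad\text{for all } z\in Y. \tag{3.1}$$

Then $g\le\gamma$ on $Y$, with equality exactly at the 0–1 points satisfying $c^\top z=\gamma$. Exhaustion proves that no such point exists.

**Definition 3.1.** A number $L$ is a *consistent level* if there are a nonempty set $I\subset\{1,\dots,\ell\}$ and points $z^i\in Y$, $i\in I$, such that

$$z^i_i=1,\qquad z^i_h=0\ \ (h\notin I),\qquad c^\top z^i=\gamma,\qquad u^\top z^i=L. \tag{3.2}$$

**Theorem 3.1.** Under (2.3) and (3.1), the procedure stalls if and only if a consistent level exists. In that case $\min_i m_i^k$ converges to the least consistent level.

**Proof.** Let $L$ be consistent, and suppose that all the points $z^i$ lie in $Y^k$, as they do for $k=0$. Substituting $z^i$ in (2.5) gives $m_i^{k+1}\le L$ for $i\in I$. Hence

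$$\sum_hu_hz^i_h/m_h^{k+1}\ge u^\top z^i/L=1,$$

and all the $z^i$ lie in $Y^{k+1}$. So the procedure stalls, and $\min_im_i^k\le L$ for every $k$.

Conversely, suppose that it stalls. Let $m=\lim m^k\in(0,\infty]^\ell$. By compactness,

$$Y^\infty=\bigcap_kY^k=\Big\{z\in Y\ \Big|\ \sum_hu_hz_h/m_h\ge1\Big\}$$

is nonempty, so $L=\min_im_i$ is finite. The maxima of a continuous function over decreasing nonempty compact sets converge to its maximum over their intersection. We may therefore pass to the limit in (2.2), and (2.5) holds with $m$ and $Y^\infty$.

Let $I=\{i\mid m_i=L\}$. For $i\in I$, take a witness $z\in Y^\infty$. Then

$$L\ \ge\ L\big(1-\kappa_i(1-z_i)\big)\ =\ u^\top z+2(\gamma-c^\top z)\ \ge\ u^\top z\ \ge\ L\sum_hu_hz_h/m_h\ \ge\ L .$$

Equality holds throughout. This gives in turn $z_i=1$, $c^\top z=\gamma$, $z_h=0$ for $h\notin I$, and $u^\top z=L$. Thus $L$ is consistent, and by the first part it is the least consistent level. $\|$

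We will now specialize to the *feasibility formulation*

$$Y=Y_P,\qquad c=\mathbf 1,\qquad\gamma=n,\qquad w_i\ge2, \tag{3.3}$$

which satisfies (3.1). Let $\omega_j=w_j-w_{n+j}$ be the difference between the weights of $x_j$ and $\bar x_j$.

**Corollary 3.2.** Under (3.3), the procedure stalls if and only if there are a face $G$ of $[0,1]^n$ and a number $\lambda$ such that the slice

$$\{x\in P\cap G\mid\omega^\top x=\lambda\} \tag{3.4}$$

is nonempty and meets both $x_j=0$ and $x_j=1$ for every coordinate $j$ that is not constant on $G$.

**Proof.** By Lemma 2.2, each point in (3.2) is $\hat x$ for some $x\in P$. For such points $c^\top\hat x=n$, and $u^\top\hat x$ differs from $\omega^\top x$ by a constant. The set $I$ must contain at least one of $j$ and $n+j$ for every $j$. Sets with this property correspond to the faces $G=\{x\in[0,1]^n\mid\hat x_h=0\ \forall h\notin I\}$. Under this correspondence, (3.2) is the stated condition. $\|$

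Recall *probing* (cf. [14]): test by linear programming whether $x_j=0$ and $x_j=1$ are feasible, fix $x_j$ to the opposite value when a test fails, and repeat. Applied to $P\cap\{\omega^\top x=\lambda\}$, it ends with the empty set or with a face as in Corollary 3.2. If such a face $G$ exists, then by induction every fixing made by probing already holds on $G$.

Thus the procedure exhausts $Y_P$ exactly when probing refutes every slice. With equal weights the only slice is $P$ itself, so the outcome can be predicted in polynomial time. Unequal weights can do much more.

**Theorem 3.3.** Assume (3.3) and $0<|\omega_1|\le\dots\le|\omega_n|$. The procedure exhausts $Y_P$ for every polytope $P\subset[0,1]^n$ without 0–1 points if and only if

$$|\omega_j|\ge\sum_{h<j}|\omega_h|,\qquad j=2,\dots,n. \tag{3.5}$$

**Proof.** The condition of Corollary 3.2 is preserved when $x_j$ is replaced by $1-x_j$ and $\omega_j$ by $-\omega_j$. We may therefore take $\omega>0$.

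Suppose that (3.5) holds and the procedure stalls. Take $G$ and $\lambda$ from Corollary 3.2, and let $V$ be the set of coordinates not constant on $G$. If $V$ is empty, the slice is a 0–1 point of $P$. Otherwise let $j=\max V$, and take points $x',x''$ of the slice with $x'_j=1$ and $x''_j=0$. Then

$$0=\omega^\top(x'-x'')=\omega_j+\sum_{h\in V,\,h<j}\omega_h(x'_h-x''_h)\ \ge\ \omega_j-\sum_{h<j}\omega_h\ \ge\ 0 .$$

Equality forces $x'_h=0$ for all $h\in V\setminus\{j\}$. So $x'$ is a 0–1 point of $P$.

Suppose next that (3.5) fails at $j$, so that $j\ge3$. For $i\le j$ put

$$\rho_i=\omega_i\Big/\sum_{h\le j,\ h\ne i}\omega_h .$$

Since $\omega_i\le\omega_j$ and (3.5) fails, $0<\rho_i<1$. Define two points $x^{i,+}$ and $x^{i,-}$ by

$$x^{i,\pm}_i=\frac{1\pm1}2,\qquad x^{i,\pm}_h=\frac{1\mp\rho_i}2\ \ (h\le j,\ h\ne i),\qquad x_h^{i,\pm}=0\ \ (h>j).$$

Let $P$ be the convex hull of these $2j$ points. None of them is a vertex of the cube, so $P$ contains no vertex of the cube. All of them satisfy $\omega^\top x=\frac12\sum_{h\le j}\omega_h$. By Corollary 3.2 with $G=\{x\mid x_h=0\ \forall h>j\}$, the procedure stalls. $\|$

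Condition (3.5) is unaffected by scaling $\omega$. It can therefore be met by weights that are arbitrarily close to one another.

**Corollary 3.4.** For rational programs satisfying (2.3) and (3.1), it is NP-complete to decide whether the procedure stalls. For any fixed $\eta>0$, this remains NP-hard on instances (3.3) with

$$\max_iw_i\le(1+\eta)\min_iw_i\qquad\text{and}\qquad\max_{z\in Y}g(z)<\gamma .$$

**Proof.** Once $I$ is guessed, (3.2) is a linear system in $L$ and the points $z^i$. So the problem is in NP.

It is NP-hard to decide whether a polytope $P_0\subset[0,1]^r$, given by inequalities, contains a 0–1 point. Let $n=r+2$ and

$$P=P_0\times\{(x_{r+1},x_{r+2})\mid|x_{r+1}-\tfrac12|+|x_{r+2}-\tfrac12|\le\tfrac12\}.$$

This polytope has no 0–1 point, so $\max g<\gamma$. Choose an integer $W\ge\max\{2,2^r/\eta\}$ of polynomial size. Let $w_j=W+2^j$ for $j\le r$, and let all other weights equal $W$.

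If $P_0$ contains a 0–1 point $x^0$, Corollary 3.2 applies with $G=\{x^0\}\times[0,1]^2$. Conversely, a face and slice as in Corollary 3.2 project to a face and slice of the same kind for $P_0$ and $(2,4,\dots,2^r)$. The first half of the proof of Theorem 3.3 then gives a 0–1 point of $P_0$. $\|$

## 4. Single Cut Algorithm and an Illustrative Example

We will now drop (3.1) and treat the optimization problem

$$\max\{c^\top\hat x\mid x\in P\cap\{0,1\}^n\}, \tag{4.1}$$

where $A,B,b$ are integral and $c\in\mathbb Z^{2n}$, $c\ge\mathbf 1$. Every integral linear function of $x$ has this form up to an additive constant. Let $C=\sum_ic_i$.

Let $R$ be a positive integer such that $Y_P$ is defined by integral inequalities with coefficients at most $R$ in absolute value. A 0–1 point outside $Y_P$ violates one of these inequalities by at least 1. Hence

$$z^*\in\{0,1\}^{2n},\quad z\in Y_P,\quad\|z-z^*\|_1<1/R\quad\Longrightarrow\quad z^*\in Y_P. \tag{4.2}$$

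Such an $R$, with $\log R$ polynomial in the input size, can be written down in advance. Indeed, the vertices of $Y_P$ are projections of vertices of (2.6), and the vertex and facet complexities of a rational polyhedron are polynomially related [15, Theorem 10.2].

For $j=1,\dots,n$, put

$$\begin{aligned}&\delta_j=C^2R\,(192n)^j,\qquad U=C^2R\,(192n)^{n+1},\qquad v_j=3^{\,j-n-1}U,\\ &u_j=U+v_j,\qquad u_{n+j}=U,\qquad w=u-c.\end{aligned} \tag{4.3}$$

These weights satisfy (2.3). We will use the relations

$$v_j=(64n)^{n+1-j}\delta_j,\qquad\sum_{h<j}v_h<\frac{v_j}2,\qquad\sum_hv_h<\frac U2,$$

and, on $Y_P$,

$$u^\top z=U\sum_ht_h+v^\top x\le2nU .$$

**Single Cut Algorithm**

*Step 1.* Let $k=0$, $Y^0=Y_P$ and $\phi_{\max}=0$.

*Step 2.* If $Y^k=\emptyset$, stop. Otherwise let $\gamma=\phi_{\max}+\frac12$. For each $i$, compute the right-hand side $m_i'$ of (2.5), and a witness if $m_i'$ is finite.

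*Step 3.* Round each witness to a nearest 0–1 vector $z^*$. Whenever $z^*\in Y_P$ and $c^\top z^*>\phi_{\max}$, record $z^*$ and let $\phi_{\max}=c^\top z^*$.

*Step 4.* Let $m_i^{k+1}=\min\{\frac12\lfloor2m_i'\rfloor,\ 4nU\}$. Let $Y^{k+1}$ be the part of $Y_P$ satisfying (2.4) with $m^{k+1}$. Add 1 to $k$ and go to Step 2.

The truncation in Step 4 serves only to keep the numbers short. The proofs of termination and correctness below also apply to Konno's exact update $m_i^{k+1}=m_i'$.

Truncation is monotone and $\gamma$ never decreases, so $m^k$ is still nondecreasing. The denominator in (2.5) is at most $z_i$, and the numerator is $2\gamma+(w-c)^\top z\ge(w_i-c_i)z_i$. Hence $m_i'\ge w_i-c_i\ge U/2$, and also $m_i^k\ge U/2$ for $k\ge1$.

**Lemma 4.1.** Let $k\ge1$, $Y^k\ne\emptyset$ and $0<L\le\min_hm_h^k$. Then $L\le2nU$. If $z\in Y^k$ is a witness for $i$, both terms of

$$E=(u^\top z-L)+\tfrac U2(1-z_i)$$

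are nonnegative, and:

(i) $m_i'-L\ge E+2(\gamma-c^\top z)\ge E-2C$;

(ii) $1-z_i\le2E/U$, and $1-t_h\le4E/U$ for all $h$;

(iii) if $0\le\eta_h\le nU$ and $m_h^k\ge L+\eta_h$ for all $h$, then $\sum_h\eta_hz_h\le3nE$.

**Proof.** By (2.4), every $z\in Y^k$ satisfies

$$u^\top z-L\ \ge\ \sum_hu_h\big(1-L/m_h^k\big)z_h\ \ge\ 0 .$$

This gives $L\le2nU$ and the nonnegativity. It also gives (iii), because

$$u_h(1-L/m_h^k)\ge\frac{U\eta_h}{L+\eta_h}\ge\frac{\eta_h}{3n}.$$

For a witness, (2.5) can be written

$$m_i'=u^\top z+2(\gamma-c^\top z)+m_i'\kappa_i(1-z_i).$$

Since $m_i'\kappa_i\ge U/2$, (i) follows. Finally, (ii) follows from the definition of $E$ and Lemma 2.2(i). $\|$

The next lemma is the main step. The current level singles out one vertex of the cube. In $n$ rounds the cut pushes the witnesses towards this vertex, one coordinate per round. One more round then either records the vertex or raises the level.

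**Lemma 4.2.** Let $k\ge1$ and

$$L=\min_im_i^k,\qquad\Delta=\min_{x\in\{0,1\}^n}|u^\top\hat x-L|,\qquad\Lambda=21n(192n)^n .$$

If the next $n+1$ rounds are performed and none of them changes $\phi_{\max}$, then

$$\min_im_i^{k+n+1}\ge L+\tfrac14\max\{1,\Delta/\Lambda\}.$$

**Proof.** Define $x_n^*,\dots,x_1^*\in\{0,1\}$ in this order by

$$x_j^*=1\iff L-nU-\sum_{h>j}v_hx_h^*\ge\tfrac34v_j .$$

Suppose that $\xi\in[0,1]^n$ has $\xi_h=x_h^*$ for $h>j$ and $\xi_j=1-x_j^*$. Since $0\le\sum_{h<j}v_h\xi_h<v_j/2$, we have

$$|nU+v^\top\xi-L|\ge v_j/4. \tag{4.4}$$

Let $z^*=(x^*,\mathbf 1-x^*)$, and let $i(j)\in\{j,n+j\}$ be the index at which $z^*$ vanishes. Every $z=(x,\bar x)\in Y_P$ satisfies

$$|x_j-x_j^*|\le z_{i(j)}+1-t_j,\qquad\|z-z^*\|_1=\sum_j\big(2z_{i(j)}+1-t_j\big). \tag{4.5}$$

We will first prove, by downward induction on $j$, that

$$m_{i(j)}^{k+n+1-j}\ge L+\delta_j,\qquad j=n,\dots,1. \tag{4.6}$$

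Assume this for all $h>j$. By monotonicity, $m_{i(h)}^{k+n-j}\ge L+\delta_h$ for these $h$. If $i(j)$ has no witness in $Y^{k+n-j}$, Step 4 assigns the value $4nU$ and (4.6) holds.

Otherwise let $z$ be a witness, with $E$ as in Lemma 4.1. Apply (4.4) with $\xi_h=x_h$ for $h<j$. Note that $|x_j-\xi_j|\le1-z_{i(j)}$. By (4.5) and Lemma 4.1(ii),

$$\begin{aligned}\frac{v_j}4&\le|u^\top z-L|+U\sum_h(1-t_h)+\sum_{h\ge j}v_h|x_h-\xi_h|\\ &\le E+4nE+2E+\sum_{h>j}v_hz_{i(h)} .\end{aligned}$$

The last sum is empty for $j=n$. For $j<n$ it is at most $3n(64n)^{n-j}E$, by Lemma 4.1(iii) and the bound $v_h\le(64n)^{n-j}\delta_h$ for $h>j$. In either case

$$v_j/4\le8n(64n)^{n-j}E,$$

that is, $E\ge2\delta_j$. Lemma 4.1(i) now gives $m'_{i(j)}\ge L+2\delta_j-2C\ge L+\delta_j$. The number $L+\delta_j$ is a multiple of $\frac12$ and is at most $4nU$, so the bound survives truncation. This proves (4.6).

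Now consider the last round. An index without a witness receives the value $4nU$. Let $i$ be any other index and let $z\in Y^{k+n}$ be the witness computed for it. By (4.5), (4.6) and Lemma 4.1,

$$\|z-z^*\|_1\le\frac{6nE}{\delta_1}+\frac{4nE}U\le\frac{10nE}{\delta_1}. \tag{4.7}$$

Since $u_h\le2U$ for all $h$,

$$\Delta\le|u^\top z^*-L|\le E+20nUE/\delta_1\le\Lambda E .$$

*Case 1.* $E\ge4C$. Lemma 4.1(i) gives $m_i'-L\ge E/2$.

*Case 2.* $E<4C$. Then (4.7) gives $\|z-z^*\|_1<1/(4CR)$. So $z$ rounds to $z^*$, and $z^*\in Y_P$ by (4.2). As Step 3 does not change $\phi_{\max}$, we have $c^\top z^*\le\phi_{\max}$ and hence $c^\top z\le\phi_{\max}+\frac14$. Lemma 4.1(i) gives $m_i'-L\ge E+\frac12$.

In both cases $m_i'-L\ge\frac12\max\{1,\Delta/\Lambda\}$. Rounding down loses at most half of this gain, because $2L$ is an integer and $\lfloor a\rfloor\ge a/2$ for $a\ge1$. The cap $4nU$ exceeds the asserted bound, because $L\le2nU$ and $\Delta\le2nU$. $\|$

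**Theorem 4.3.** With the weights (4.3), the algorithm stops after at most $n^{O(n)}\log(CR)$ rounds, each of which takes polynomial time. On stopping, $\phi_{\max}=0$ if (4.1) is infeasible. Otherwise the last recorded point is optimal for (4.1).

**Proof.** Divide the rounds after the first into blocks of $n+1$. At most $2^n$ blocks change $\phi_{\max}$. Each other complete block starts with values $L$ and $\Delta$ to which Lemma 4.2 applies. Classify these blocks by:

* a point $x\in\{0,1\}^n$ attaining $\Delta$;
* the side of $u^\top\hat x$ on which $L$ lies;
* the range of $\Delta$, either $[0,1)$ or $[2^r,2^{r+1})$ with $0\le r\le\log_2(2nU)$.

Within one class, the values $L$ lie in an interval of length $1$ or $2^r$. By Lemma 4.2 and monotonicity, they are spaced at least $1/4$ or $2^r/(4\Lambda)$ apart, respectively. A class therefore contains at most $4\Lambda+1$ blocks. There are at most $2^{n+1}(2+\log_2(2nU))$ classes, which gives the bound on the number of rounds. Each round solves $O(n)$ linear programs of polynomial size.

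Suppose that, on stopping, some feasible $x$ has $c^\top\hat x>\phi_{\max}$. By integrality, $g(\hat x)=c^\top\hat x$ exceeds every value of $\gamma$ that was used. Truncation only weakens a cut, so the proof of Lemma 2.1 shows that $\hat x$ was never removed. This contradicts $Y^k=\emptyset$. Since every feasible point has positive value, the theorem follows. $\|$

The theorem extends to the problem treated in [8] through the standard mixed 0–1 form of the Kuhn–Tucker conditions (see [17]).

**Corollary 4.4.** Let $\{y\mid Fy\le f,\ y\ge0\}$ be a nonempty polytope given by $n$ rational inequalities in all. Let $q$, $\beta$ and the symmetric matrix $Q$ be rational. One can construct in polynomial time an instance of (4.1), with $n$ binary variables, on which the algorithm ends with $\phi_{\max}>0$ if and only if

$$\max\{q^\top y+\tfrac12y^\top Qy\mid Fy\le f,\ y\ge0\}\ge\beta .$$

**Proof.** The Kuhn–Tucker conditions are

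$$Fy+\sigma=f,\qquad q+Qy=F^\top\lambda-\nu,\qquad y,\sigma,\lambda,\nu\ge0,\qquad\sigma_i\lambda_i=0,\quad y_j\nu_j=0 .$$

They are solvable at a maximizer, and at any solution the objective equals $\frac12(q^\top y+f^\top\lambda)$. So the maximum is at least $\beta$ exactly when they have a solution with $q^\top y+f^\top\lambda\ge2\beta$.

Once a vanishing member of each of the $n$ complementary pairs is chosen, the system is linear. If it is solvable, it has a basic solution, whose entries are bounded by a number $\Omega$ of polynomial size that does not depend on the choice. Divide the variables by $\Omega$. Replace complementarity of the $j$th scaled pair $(s',s'')$ by $s'\le x_j$ and $s''\le1-x_j$ with $x_j$ binary. Clear denominators, take $c=\mathbf 1$, and apply Theorem 4.3. $\|$

**Illustrative example.** We end with a family on which the first improvement of the cut already has a large effect. Let $n\ge2$, $\Gamma=n4^{n+1}$ and $W=8n^2\Gamma$, and take

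$$P=\Big\{x\in[0,1]^n\ \Big|\ -\Gamma\sum_jx_j\le-1\Big\},\qquad c_j=1,\quad c_{n+j}=2,\qquad w=c+W\mathbf 1. \tag{4.8}$$

The best 0–1 points have value $2n-1$, and we take $\gamma=2n-\frac12$.

Lasserre's relaxation of order $n$ [10] maximizes $\mathcal L(g)$ over linear functionals on polynomials of degree at most $2n$. The constraints are $\mathcal L(1)=1$, $\mathcal L(p^2)\ge0$ for $\deg p\le n$, and $\mathcal L(p^2h)\ge0$ for $\deg p\le n-1$ and every slack $h$ of (2.6). That a knapsack constraint of this kind defeats the hierarchy is due to Kurpisz, Leppänen and Mastrolilli [9]. We include a short verification for the present formulation.

**Theorem 4.5.** For (4.8), the procedure of Definition 2.1 exhausts $Y_P$ within two rounds, and so proves $\max g<2n-\frac12$. Lasserre's relaxation of order $n$ of the program without cuts has value at least $2n-\frac14$.

**Proof.** The ratio in (2.2) is

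$$\frac{W(2z_i-1)+2c_iz_i}{2\gamma+W\sum_jt_j}.$$

For $z_i\le\frac12$ it is at most $4/W$, since $\sum_jt_j\ge z_i$. For $z_i\ge\frac12$, use $\sum_jt_j\ge z_i+(n-1)(2z_i-1)$. The resulting upper bound is linear-fractional in $z_i$, so its maximum is at an endpoint. Comparing the endpoints gives

$$1/\theta_i^1\le(W+2c_i)/(2\gamma+nW).$$

Every $z\in Y^1$ thus satisfies $W\sum_jt_j+2c^\top z\ge nW+2\gamma$, and hence $c^\top z\ge\gamma$. Since $c^\top z\le2n-\sum_jx_j$, we get $x_j\le\frac12$ on $Y^1$. If $Y^1$ is nonempty, it follows that

$$1/\theta_j^2\le4/W,\qquad1/\theta_{n+j}^2\le1/\theta^1_{n+j}\le1/n+4/W .$$

On $Y_P$ we have $\Gamma\sum_jx_j+2(1-t_1)\ge1$, so

$$\sum_j\bar x_j\le n-(1-t_1)-\sum_jx_j\le n-1/\Gamma .$$

Therefore $\sum_iz_i/\theta_i^2\le1-1/(n\Gamma)+4n/W<1$ on $Y_P$, and $Y^2$ is empty.

For the second assertion, let $\mathcal L$ be expectation over the points $\hat x$, $x\in\{0,1\}^n$. Give mass $1-\frac1{4n}$ to $x=0$ and spread the rest uniformly over the other points. Then

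$$\mathcal L(g)=2n-\mathcal L\Big(\sum_jx_j\Big)\ge2n-\tfrac14 .$$

The only slack that is negative at any of these points is $h=\Gamma\sum_jx_j-1$, and it is negative only at $x=0$.

A polynomial $p$ of degree less than $n$, viewed as a function of $x$, satisfies $\sum_x(-1)^{x_1+\dots+x_n}p(x)=0$. By the Cauchy–Schwarz inequality, $p(0)^2\le(2^n-1)\sum_{x\ne0}p(x)^2$. Hence

$$\mathcal L(p^2h)\ \ge\ -p(0)^2+\frac{\Gamma-1}{4n(2^n-1)}\sum_{x\ne0}p(x)^2\ \ge\ 0,$$

because $\Gamma-1\ge4n(2^n-1)^2$. So $\mathcal L$ is feasible for the relaxation. $\|$
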